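# On the Limits of Relaxation in Greedy Kaczmarz and Gauss–Seidel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound what the greedy randomized Kaczmarz (GRK) and Gauss–Seidel (GRGS) methods can gain from relaxation parameters that change at every step and may even be chosen with knowledge of the solution. For the maximal-distance rule and parameters in $[0,2]$, we show that the gain is limited by an arithmetic quantity: the distance $\nu$ from $1$ to the signed subsums of the off-diagonal entries in a row of the normalized Gram matrix. With $m$ rows, relaxation shortens the worst-case time to halve the squared error by a factor $O(m^2/\nu)$ at most, whatever the condition number. For small generic perturbations of almost every matrix of deficient rank at least two, the gain in the convergence rate stays bounded as the perturbation vanishes. For the Bai–Wu criterion with any parameter $\theta\in(0,1]$, we construct arbitrarily ill-conditioned matrices on which no parameters in $[0,2]$ improve the order of the standard rate. For $\theta=1$, arbitrary real parameters do not improve it either. Cyclic over-relaxation is quadratically faster on the same matrices.

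## 1. Introduction

We are concerned with greedy row and column iterations for

$$X\beta=y,\qquad X\in\mathbb R^{m\times n},\tag{1.1}$$

and for factorized systems $UV\beta=y$ [10]. The GRK and GRGS methods of Bai and Wu [2, 4] reduce the squared error in each step by a factor of at most $1-\mu(X)$, where

$$\mu(X)=\sigma_{\min}^2(X)/\|X\|_F^2 .$$

Liu and Liu [9] multiplied the steps of both methods by a parameter $\omega\in(0,2)$ and interlaced the resulting iterations to solve factorized systems. Their convergence factor $1-\omega(2-\omega)\mu(X)$ is best at $\omega=1$. In their experiments, however, tuned over-relaxation lowers the iteration counts by factors between $1.1$ and $2.5$. They leave open how to choose the parameter, and single out adaptive rules as a topic for further study.

### 1.1. Motivation and contribution

The main issue behind this question is whether a good rule can change the order $\mu^{-1}$ of the iteration count. There are reasons to expect so. For consistently ordered matrices, cyclic successive over-relaxation (SOR) replaces the condition number by its square root [16]. Step sizes alone also accelerate gradient descent [1] and some block methods [12]. For greedy relaxation, which goes back to Southwell [13], we obtain negative answers.

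Let $\theta$ be the weight of the largest residual in the selection criterion of [3]. The value $\theta=1/2$ is used in [2, 4, 9], and $\theta=1$ is the maximal-distance, or Gauss–Southwell, rule.

1. For $\theta=1$ and $\omega_t\in[0,2]$, the unrelaxed method is optimal on every *nonresonant* matrix, up to a factor that depends on the dimension and the resonance gap but not on the singular values (Theorem 3.1). Near almost every matrix of deficient rank at least two, a lower bound holds at every step of an infinite run (Theorem 3.4 and Corollary 3.5).
2. For every $\theta\in(0,1]$, the worst-case convergence factor under the best choice of $\omega_t\in[0,2]$ is $1-\Theta(\mu)$, with constants depending only on $\theta$. For $\theta=1$ this remains true with arbitrary real $\omega_t$ (Theorem 3.6).
3. The bounds for $\omega_t\in[0,2]$ pass to the interlaced GRK-GRK method when the second factor is fixed (Corollary 3.8).

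Each bound holds for all admissible sequences of indices and parameters. It therefore covers adaptive and randomized rules, and rules that know the solution.

The upper bounds in [5, 6, 9, 11, 15] do not improve under over-relaxation, but they do not exclude an improvement either. The closest lower bounds known to us are those of Stich, Raj and Jaggi [14], for steepest coordinate descent with its standard step, and of Lee and Sidford [8], for uniformly sampled coordinates. The latter is of the accelerated order. We know of no published bound of the unaccelerated order that holds against all relaxation sequences.

### 1.2. Notations

We write $X^{(i)}$, $X_{(j)}$ and $\mathcal R(X)$ for the $i$th row, the $j$th column and the range of $X$. Rows and columns used by a method are assumed nonzero. The singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\sigma_{\min}$ is the least nonzero one. An unmarked norm is Euclidean, $r^{(i)}$ is the $i$th entry of a vector $r$, and $\mathbf 1_i$ is the $i$th coordinate vector.

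### 1.3. Paper outline

Section 2 puts the two methods in a common form. Section 3 contains the lower bounds. Section 4 examines their hypotheses through examples, and Section 5 concludes.

## 2. The GRK and GRGS methods with variable relaxation

For GRK on a consistent system, let $\beta_*$ be the least-norm solution, let $\beta_0=0$, and put

$$a_i=\frac{(X^{(i)})^T}{\|X^{(i)}\|},\qquad \pi_i=\frac{\|X^{(i)}\|^2}{\|X\|_F^2},\qquad e_t=\beta_*-\beta_t .$$

For GRGS, define $a_i$ and $\pi_i$ from the columns, and put $e_t=X(\beta_*-\beta_t)$, where $\beta_*$ is a least-squares solution. In that case $m$ below denotes the number of columns. Let $A$ have rows $a_i^T$, and set

$$G=AA^T,\qquad r_t=Ae_t,\qquad M_t=\|r_t\|_\infty .$$

Then $e_t\in\mathcal R(A^T)$, and every vector of this space is the initial error for some $y$. Both methods take the following form.

**Method 2.1** (Greedy iteration with variable relaxation). Fix $\theta\in(0,1]$. For $t=0,1,\dots$:

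1. Select an *admissible* index $i_t$, that is, one with
$$|r_t^{(i_t)}|^2\ge\theta M_t^2+(1-\theta)\sum_j\pi_j|r_t^{(j)}|^2 .\tag{2.1}$$
2. Choose $\omega_t\in\mathbb R$ and set $e_{t+1}=e_t-c_ta_{i_t}$, where $c_t=\omega_tr_t^{(i_t)}$.

Bai and Wu draw $i_t$ from the admissible indices with probability proportional to the squared residual. We call any sequence generated by Method 2.1 a *run*. Taking $X=B^{1/2}$ in GRGS gives Southwell's method for a positive definite matrix $B$. Then $G$ is $B$ scaled to unit diagonal, and $\|e_t\|$ is the energy norm of the error.

Every run satisfies

$$\|e_{t+1}\|^2=\|e_t\|^2-\omega_t(2-\omega_t)|r_t^{(i_t)}|^2 .\tag{2.2}$$

This gives the known upper bounds.

**Theorem 2.1** ([11, 15]). *If $\omega_t\in[0,2]$, then $\|e_{t+1}\|^2\le(1-\omega_t(2-\omega_t)\mu(X))\|e_t\|^2$. If $\theta=\omega_t=1$, then $\|e_{t+1}\|^2\le(1-\gamma^2)\|e_t\|^2$, where*

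$$\gamma=\min\{\|Ae\|_\infty:\ e\in\mathcal R(A^T),\ \|e\|=1\}.$$

## 3. Lower bounds for relaxed greedy methods

### 3.1. Nonresonant matrices

Define the *resonance gap*

$$\nu=\min_i\ \min_{q\in\{0,\pm1\}^m}\Big|1+\sum_{j\ne i}q^{(j)}G_{ij}\Big|\in[0,1].$$

We call $A$ *nonresonant* if $\nu>0$. In that case put

$$\Gamma=\max_i\sum_j|G_{ij}|\in[1,m],\qquad \eta=\frac{\nu}{4\Gamma}\le\frac14,\qquad K=\frac{12(m+1)}{\eta}=\frac{48(m+1)\Gamma}{\nu}.$$

**Theorem 3.1.** *Let $A$ be nonresonant and $\theta=1$. Every run with $\omega_t\in[0,2]$ satisfies*

$$\|e_0\|^2-\|e_T\|^2\le 9K\,T\,M_0^2\qquad\text{for all }T\ge1.\tag{3.1}$$

*In particular, there is an initial error from which every such run needs at least $1/(18K\gamma^2)$ steps to halve $\|e_t\|^2$. With $\omega_t\equiv1$, at most $2/\gamma^2$ steps are needed from any initial error.*

Since $M_0^2$ is the progress of one unrelaxed step, (3.1) says that no strategy averages more than $9K$ times that progress.

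The idea of the proof is as follows. To accelerate, a run must travel far while dissipating little error, so its substantial steps must be nearly reflections. Under the greedy rule a reflection cannot lower $M_t$. The run must therefore spend long stretches at a nearly constant level $M$, moving by steps close to $\pm2Ma_i$. Two successive such steps in the same direction along the same $a_i$ would force a resonance.

We make this precise in two lemmas, under the hypotheses of Theorem 3.1. Put

$$z_{s,t}=\sum_{s\le\tau<t}c_\tau\mathbf 1_{i_\tau},\qquad \ell_t=(1-|1-\omega_t|)M_t\in[0,M_t].$$

Then $e_s-e_t=A^Tz_{s,t}$ and $r_s-r_t=Gz_{s,t}$. After step $t$ the selected residual has modulus $M_t-\ell_t$. Hence

$$M_{t+1}\ge M_t-\ell_t,\qquad \|e_t\|^2-\|e_{t+1}\|^2=M_t^2-(M_t-\ell_t)^2\ge M_t\ell_t .\tag{3.2}$$

The *level path* is the continuous path that, during step $t$, descends from $M_t$ to $M_t-\ell_t$ and then ascends to $M_{t+1}$. Let $\Delta_t$ be its length during this step. Then $\Delta_t\ge\ell_t$ and $\Delta_t\ge|M_{t+1}-M_t|$.

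**Lemma 3.2.** *If $s\le t$, $M_s>0$ and $\sum_{s\le\tau<t}\Delta_\tau\le\eta M_s$, then $\|z_{s,t}\|_\infty\le3M_s$.*

*Proof.* Let $\xi_\tau=\operatorname{sign}r_\tau^{(i_\tau)}$ if $\omega_\tau>1$, and let $\xi_\tau=0$ otherwise. In both cases $|c_\tau-2\xi_\tau M_\tau|=\ell_\tau$. Consider the integer vectors

$$q_\tau=\sum_{s\le j<\tau}\xi_j\mathbf 1_{i_j}.$$

Call $\tau\in[s,t]$ *good* if $\|q_j-q_{j'}\|_\infty\le1$ for all $j,j'\in[s,\tau]$. Summation by parts gives, for $s\le\tau'\le\tau$,

$$\sum_{j=\tau'}^{\tau-1}(M_j-M_{\tau'})(q_{j+1}-q_j)=\sum_{j=\tau'}^{\tau-1}(M_{j+1}-M_j)(q_\tau-q_{j+1}).$$

Thus, if $\tau$ is good,

$$\|z_{\tau',\tau}-2M_{\tau'}(q_\tau-q_{\tau'})\|_\infty\le\sum_{j=\tau'}^{\tau-1}\big(\ell_j+2|M_{j+1}-M_j|\big)\le3\eta M_s .\tag{3.3}$$

The index $s$ is good. Suppose that $\tau<t$ is good and $\tau+1$ is not, and let $i=i_\tau$. The $i$th coordinate of $q_s,\dots,q_\tau$ has then taken two adjacent values, and step $\tau$ moves it to a third. Let $\tau'<\tau$ be the last earlier step that changed this coordinate. Necessarily $\xi_{\tau'}=\xi_\tau=:\xi\ne0$.

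The vector $q=q_\tau-q_{\tau'}$ lies in $\{0,\pm1\}^m$ and has $q^{(i)}=\xi$. Therefore $|(Gq)^{(i)}|\ge\nu$. On the other hand, index $i$ was selected at both times with residuals of sign $\xi$, so

$$(Gz_{\tau',\tau})^{(i)}=r_{\tau'}^{(i)}-r_\tau^{(i)}=\xi(M_{\tau'}-M_\tau).$$

Using (3.3) and $M_{\tau'}\ge\frac34M_s$, we obtain

$$\tfrac32\nu M_s\le2M_{\tau'}|(Gq)^{(i)}|\le\eta M_s+3\Gamma\eta M_s\le\nu M_s,$$

a contradiction. Hence $t$ is good, and (3.3) with $(\tau',\tau)=(s,t)$ gives $\|z_{s,t}\|_\infty\le(2+3\eta)M_s\le3M_s$. □

**Lemma 3.3.** *Let $s<t$ and $D=\|e_s\|^2-\|e_t\|^2$. Then*

$$\|z_{s,t}\|_1\le\frac K2\Big(\sum_{s\le\tau<t}\ell_\tau+M_t\Big),\tag{3.4}$$

$$\|z_{s,t}\|_1^2\le K(t-s)\,(D+M_t^2).\tag{3.5}$$

*Proof.* A run is stationary once $M_\tau=0$, so we may assume $M_\tau>0$ for $s\le\tau<t$. Split the steps $s,\dots,t-1$ into consecutive windows. A window $w$ that starts at level $L_w$ is *completed* by the first step at which the sum of its $\Delta_\tau$ exceeds $\eta L_w$. Only the last window can be incomplete, and in that case $L_w\le\frac43M_t$.

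Let $w$ have $n_w$ steps. Lemma 3.2 applies to all of them but the last, and the last has $|c_\tau|\le2(1+\eta)L_w\le3L_w$. Therefore

$$\|z_{s,t}\|_1\le3\sum_wL_w\min\{m+1,n_w\}.\tag{3.6}$$

The level path descends by $\sum\ell_\tau$ in total, so its length is at most $2\sum\ell_\tau+M_t$. Each completed window contributes at least $\eta L_w$ to this length. Hence

$$\sum_wL_w\le\frac1\eta\Big(2\sum\ell_\tau+M_t\Big)+\frac43M_t\le\frac2\eta\Big(\sum\ell_\tau+M_t\Big),$$

which with (3.6) proves (3.4).

By (3.2), the square of the level path descends by exactly $D$ in total. Its total variation is thus at most $2D+M_t^2$. In a completed window, the first piece of the path of length $\eta L_w$ stays at or above $\frac34L_w$. It contributes at least $\frac32\eta L_w^2$ to that variation. Hence

$$\sum_wL_w^2\le\frac2{3\eta}(2D+M_t^2)+\frac{16}9M_t^2\le\frac4{3\eta}(D+M_t^2).$$

Finally, $\min\{m+1,n_w\}\le\sqrt{(m+1)n_w}$. So (3.6) and the Cauchy–Schwarz inequality give $\|z_{s,t}\|_1^2\le9(m+1)(t-s)\sum_wL_w^2$, and (3.5) follows. □

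*Proof of Theorem 3.1.* Put $Z=\|z_{0,T}\|_1$ and $D=\|e_0\|^2-\|e_T\|^2$. We have

$$D+\|e_0-e_T\|^2=2\langle e_0,e_0-e_T\rangle=2\langle r_0,z_{0,T}\rangle\le2M_0Z.\tag{3.7}$$

The $a_i$ are unit vectors, so $M_T^2\le2M_0^2+2\|e_0-e_T\|^2$. Combining this with (3.5) and (3.7) gives

$$Z^2\le KT(2M_0^2+4M_0Z).$$

It follows that $Z\le(4KT+\frac12)M_0$. Then (3.7) yields $D\le(8KT+1)M_0^2$, which implies (3.1).

For the second assertion, take $e_0$ with $M_0=\gamma\|e_0\|$. The last assertion follows from Theorem 2.1, since $\lceil\gamma^{-2}\rceil\le2\gamma^{-2}$. □

### 3.2. Matrices close to a matrix of lower rank

Theorem 3.1 concerns the first halving of the squared error. When the singular values have a gap, the obstruction lasts throughout the run.

**Theorem 3.4.** *Let $A$ be nonresonant, $\theta=1$ and $1\le k<\operatorname{rank}A$. Suppose that*

$$L:=16K\sqrt m\,\frac{\sigma_{k+1}(A)}{\sigma_k(A)}<1 .$$

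*Let $e_0\in\mathcal R(A^T)$ be nonzero and orthogonal to the first $k$ right singular vectors of $A$. Then every run with $\omega_t\in[0,2]$ satisfies, for all $t$,*

$$M_t\le L\|e_t\|\qquad\text{and}\qquad\|e_{t+1}\|^2\ge(1-L^2)\|e_t\|^2 .$$

*Proof.* By (2.2) it suffices to prove the first inequality. Put $\sigma=\sigma_{k+1}(A)$ and $R=\sqrt m/\sigma_k(A)\ge1$, so that $L=16KR\sigma$. Write $e_t=h_t+w_t$, where $h_t$ is the orthogonal projection on the first $k$ right singular vectors. Then

$$\|Aw_t\|_\infty\le\sigma\|e_t\|,\qquad\|h_t\|\le RM_t,\qquad M_t\le\|h_t\|+\sigma\|e_t\|.$$

Call a time $s$ *quiet* if $M_s\le4K\sigma\|e_s\|$. Time $0$ is quiet. Fix a quiet $s$ and put $\delta=\sigma\|e_s\|$. Consider the times $t>s$ such that no time strictly between $s$ and $t$ is quiet. We show by induction on $t$ that

$$\|e_t\|\ge\tfrac12\|e_s\|\qquad\text{and}\qquad M_t\le8KR\delta .\tag{3.8}$$

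These two inequalities give $M_t\le L\|e_t\|$, so they prove the theorem.

Let $D=\|e_s\|^2-\|e_t\|^2$. For $s<\tau<t$, the induction hypothesis gives $M_\tau>4K\sigma\|e_\tau\|\ge2K\delta$. By (3.2), $K\delta\sum_{s<\tau<t}\ell_\tau\le D/2$. Moreover $\ell_s\le4K\delta$ and $\|h_s\|\le4KR\delta$. Since

$$\|w_s\|^2-\|w_t\|^2\le2\langle w_s,w_s-w_t\rangle=2\langle Aw_s,z_{s,t}\rangle\le2\delta\|z_{s,t}\|_1,$$

inequality (3.4) yields

$$\|h_t\|^2+D=\|h_s\|^2+\|w_s\|^2-\|w_t\|^2\le16K^2R^2\delta^2+\frac D2+K\delta\big(4K\delta+\|h_t\|+\delta\big).$$

Using $K\delta\|h_t\|\le\frac12\|h_t\|^2+\frac12K^2\delta^2$, we get

$$\|h_t\|^2+D\le43K^2R^2\delta^2 .$$

Thus $M_t\le7KR\delta+\delta\le8KR\delta$ and $D\le\frac{43}{256}\|e_s\|^2$. This proves (3.8). □

**Corollary 3.5.** *Let $2\le k<\min\{m,n\}$. For Lebesgue almost every $(P,Q,E)\in\mathbb R^{m\times k}\times\mathbb R^{k\times n}\times\mathbb R^{m\times n}$ there are $C,\varepsilon_0>0$ with the following property. For $0<\varepsilon<\varepsilon_0$, the matrix $X_\varepsilon=PQ+\varepsilon E$ has $\mu(X_\varepsilon)=\Theta(\varepsilon^2)$, and there is a nonzero initial error from which every GRK run with $\theta=1$ and $\omega_t\in[0,2]$ satisfies*

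$$M_t^2\le C\mu(X_\varepsilon)\|e_t\|^2,\qquad\|e_{t+1}\|^2\ge(1-C\mu(X_\varepsilon))\|e_t\|^2\qquad\text{for all }t.$$

*The same holds for GRGS.*

*Proof.* Fix $Q$ of rank $k$, and let $P$ be standard Gaussian. The normalized rows $a_j$ of $PQ$ are independent, with densities on the unit sphere of the row space of $Q$. Since $k\ge2$, the inner product $\langle a_i,a_j\rangle$ has no atoms conditionally on the rows other than $a_j$, for $j\ne i$. Each of the finitely many expressions defining $\nu$ is therefore nonzero almost surely. By continuity, $K$ and $1/\sigma_k(A)$ stay bounded for $X_\varepsilon$ as $\varepsilon\to0$.

In singular bases of $PQ$, the Schur complement of the leading $k\times k$ block of $X_\varepsilon$ is $\varepsilon E_{22}+O(\varepsilon^2)$. The block $E_{22}$ has full rank for almost every $E$. Hence $X_\varepsilon$ has full rank, and all its singular values after the $k$th are $\Theta(\varepsilon)$. Normalizing the rows changes them by bounded factors. Theorem 3.4 now applies with $L=O(\varepsilon)$. For GRGS, transpose. □

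### 3.3. The Bai–Wu criterion and arbitrary real parameters

Identify $\mathbb R^4$ with $\mathbb C^2$, let $\zeta=\exp(\mathrm i\pi/4)$, and put

$$a_j=\big(\sqrt{1-\varepsilon^2}\,\zeta^j,\ \varepsilon\zeta^{3j}\big),\qquad j\in\mathbb Z .$$

These are unit vectors with

$$a_{j+4}=-a_j,\qquad\langle a_j,a_{j+1}\rangle=g:=\frac{1-2\varepsilon^2}{\sqrt2},\qquad\langle a_j,a_{j+2}\rangle=0.$$

The matrix $A_\varepsilon$ with rows $a_0^T,\dots,a_3^T$ has singular values $\sqrt{2(1-\varepsilon^2)}$ and $\sqrt2\,\varepsilon$, each twice.

**Theorem 3.6.** *Let $n\ge4$, $\theta\in(0,1]$ and $0<\varepsilon\le\theta/(150\sqrt n)$. Let $X=\operatorname{diag}(A_\varepsilon,\sqrt2\,\varepsilon I_{n-4})$, so that $0.49\varepsilon^2\le\mu(X)\le0.5\varepsilon^2$. Start GRK from the error $e_0=(0,1)\in\mathbb C^2$, padded with zeros.*

*(a) Every run with $\omega_t\in[0,2]$ satisfies, for all $t$,*

$$M_t\le\frac{45\varepsilon}\theta\|e_t\|\qquad\text{and}\qquad\|e_{t+1}\|^2\ge\Big(1-\frac{4200\,\mu(X)}{\theta^2}\Big)\|e_t\|^2 .$$

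*(b) If $\theta=1$, every run with arbitrary real $\omega_t$ satisfies, for all $t$,*

$$\|e_t\|^2\ge\big(1-34000\,\mu(X)\big)^{t+1}\|e_0\|^2 .$$

*The same statements hold for GRGS applied to $X^T$.*

The constants have not been optimized. The last $n-4$ residuals remain zero and those rows are never selected, so we work in $\mathbb R^4$. Note that $\varepsilon\le\theta/300$. The first four rows have a common weight $\pi_0$, with $1-\theta/10\le4\pi_0\le1$.

Put $\lambda=2g-1\in(0.41,0.415)$. For $e\in\mathbb R^4$ define

$$\rho_j=\langle a_j,e\rangle,\qquad p_j=\rho_{j-1}+\rho_{j+1}-2g\rho_j,$$

$$f_j=\rho_{j+1}-\rho_{j+2}+\rho_{j+3}=\lambda\rho_{j+2}+p_{j+2},\qquad H=\max_j\big(|\rho_j|+|f_j|\big).$$

Thus $H\ge\max_j|\rho_j|$. The Gram matrix is invariant under shifts of the index, so it suffices to study a step along $a_0$.

**Lemma 3.7.** *Write $u=|\rho_0|$ and $v=|\rho_2|$.*

*(i) The quantities $\rho_2,p_0,p_2,f_0$ do not change when a multiple of $a_0$ is added to $e$. Moreover, $|p_0|+|p_2|\le4\varepsilon\sqrt{\|e\|^2-u^2}$.*

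*(ii) $H=\max\{u+|\lambda\rho_2+p_2|,\ v+|\lambda\rho_0+p_0|\}$ and $\rho_{\pm1}=g(\rho_0\pm\rho_2)+\frac12(p_0\pm p_2)$.*

*(iii) If index $0$ is admissible at $e$, then $(1+0.3\theta)(u-v)\ge0.6\theta u-4\varepsilon\|e\|$.*

*Proof.* The vectors $a_{-1}+a_1-2ga_0$ and $a_1+a_3-2ga_2$ are orthogonal to each other and to $a_0$. Their squared norm is $2-4g^2\le8\varepsilon^2$. Together with $a_2\perp a_0$, this proves (i).

We have $|\rho_j|+|f_j|=\max_\pm|\rho_j\pm f_j|$, and direct substitution gives $\rho_j+f_j=\rho_{j+1}-f_{j+1}$. The maximum defining $H$ is therefore attained at $j=0$ or $j=2$. Since $f_2=-(\lambda\rho_0+p_0)$, this is the first formula in (ii). The second follows from the definitions of $p_0$ and $p_2$.

For (iii), consider the norm

$$N(\rho)=\big(\theta\|\rho\|_\infty^2+(1-\theta)\pi_0\|\rho\|^2\big)^{1/2}\le\|\rho\|_\infty$$

on $\mathbb R^4$. Admissibility means $u\ge N(\rho)$. Let $\bar\rho_j=\rho_0\cos(j\pi/4)+\rho_2\sin(j\pi/4)$ for $0\le j\le3$. The vectors $a_{\pm1}-(a_0\pm a_2)/\sqrt2$ have norm $2\varepsilon$, so $\|\rho-\bar\rho\|_\infty\le2\varepsilon\|e\|$. Also,

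$$\|\bar\rho\|^2=2(u^2+v^2),\qquad\|\bar\rho\|_\infty^2\ge\cos^2(\pi/8)\,(u^2+v^2)\ge0.85(u^2+v^2).$$

Hence

$$N(\bar\rho)^2\ge\frac{u^2+v^2}2\big(1.7\theta+(1-\theta)(1-0.1\theta)\big)\ge\frac{(u+v)^2}4(1+0.3\theta)^2 .$$

It follows that $2u\ge(1+0.3\theta)(u+v)-4\varepsilon\|e\|$, which is equivalent to (iii). □

*Proof of Theorem 3.6.* (a) Put $L=45\varepsilon/\theta\le0.15$. We show that every step preserves the cone $\{e:H(e)\le L\|e\|\}$. This cone contains $e_0$, since $H(e_0)\le4\varepsilon$. Then $M_t\le L\|e_t\|$ for all $t$, and (2.2) gives the rate.

Let $e$ lie in the cone and let index $0$ be selected. Mark quantities after the step with a prime. Then $u'=|1-\omega|u\le u$ and $\|e\|^2-\|e'\|^2=u^2-u'^2$. Put $\delta=4\varepsilon\|e\|$.

Suppose first that $\theta u\ge6\delta$. Lemma 3.7(iii) gives $u-v\ge2\delta$. By (i) and (ii), $H'$ is the larger of $u'+|f_0|$ and $v+|\lambda\rho_0'+p_0|$. The first is at most $H-(u-u')$. For the second, $H\ge u+\lambda v-|p_2|$ gives

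$$H-\big(v+\lambda u'+|p_0|\big)\ge(1-\lambda)(u-v)+\lambda(u-u')-\delta\ge\lambda(u-u').$$

Thus $H-H'\ge\lambda(u-u')$. Since $H\ge u$,

$$H^2-H'^2\ge\lambda u(u-u')\ge\frac\lambda2(u^2-u'^2)\ge L^2\big(\|e\|^2-\|e'\|^2\big).$$

Therefore $H'\le L\|e'\|$.

Suppose now that $\theta u<6\delta$. Lemma 3.7(iii) gives $v\le u+\delta$, so

$$H'\le(1+\lambda)u+2\delta\le\frac{10.5\,\delta}\theta=\frac{42\varepsilon}\theta\|e\|.$$

Here $u\le0.08\|e\|$, so $\|e'\|\ge0.99\|e\|$. Again $H'\le L\|e'\|$.

(b) The error can now increase. We use instead $\Phi_t=\|e_t\|^2-M_t^2$, the squared error that an unrelaxed step would leave. A similar functional, which discards the most extreme point, is used for the beauty contest process in [7]. Put $\delta_t=4\varepsilon\sqrt{\Phi_t}$. We prove by induction that

$$|f_{i_t}(e_t)|\le4\delta_t\qquad\text{and}\qquad\Phi_{t+1}\ge(1-2^{14}\varepsilon^2)\Phi_t .\tag{3.9}$$

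Initially $i_0=0$, $f_0(e_0)=0$ and $\Phi_0=1-\varepsilon^2$. Since $\|e_t\|^2\ge\Phi_t$, (3.9) implies (b).

Assume the first inequality at time $t$, with $i_t=0$. Evaluate all quantities at $e_{t+1}$, and write $j=i_{t+1}$, $M=M_{t+1}$ and $\delta=\delta_t$. Whatever $\omega_t$ is, we have $\|e_{t+1}\|^2-u^2=\Phi_t$. By Lemma 3.7(i),

$$|f_0|\le4\delta,\qquad|p_0|+|p_2|\le\delta,\qquad\Phi_{t+1}=\Phi_t-(M^2-u^2).$$

If $j=0$, then $\Phi$ and $f_0$ are unchanged, and the induction step is complete.

Otherwise, note that $v\le(|f_0|+\delta)/\lambda\le12.5\delta$. If $j=2$, then $M=v$. If $j=\pm1$, Lemma 3.7(ii) gives $M\le g(M+v)+\delta/2$. In both cases $M\le32\delta=128\varepsilon\sqrt{\Phi_t}$. This proves the second inequality in (3.9), and it shows that $\delta_{t+1}\ge0.9\delta$.

It remains to bound $|f_j|\le H-M$. If $H=u+|f_0|$, then $|f_j|\le4\delta-(M-u)$. This is at most $4\delta_{t+1}$, because

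$$4(\delta-\delta_{t+1})\le\frac{16\varepsilon(M^2-u^2)}{\sqrt{\Phi_t}}\le4096\,\varepsilon^2(M-u)\le M-u .$$

In the remaining case, $H\le v+\lambda u+\delta$. Average the inequalities $M\ge v$ and $M\ge g(u+v)-\delta/2$ with weights $1-\lambda/g$ and $\lambda/g$. This gives

$$|f_j|\le H-M\le(\lambda/g-\lambda)v+1.3\delta\le0.18v+1.3\delta\le3.55\delta\le4\delta_{t+1}.$$

The induction is complete. GRGS on $X^T$ is the same instance of Method 2.1. □

### 3.4. Factorized linear systems

Let $U$ have full column rank, let $V$ have full row rank, and let $Ux_*=y$. The least-norm solution of $UV\beta=y$ is $\beta_*=V^\dagger x_*$. The GRK-GRK method of [9] starts from $x_0=0$ and $b_0=0$. It takes one GRK step on $Ux=y$ with parameter $\omega_t$, followed by one on $Vb=x_{t+1}$ with parameter $\alpha_t$. Put

$$\kappa=\|V\|\,\|V^\dagger\|,\qquad\varrho=\big(1-\tfrac34\mu(V)\big)^{1/2}.$$

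**Corollary 3.8.** *Let $\omega_t\in[0,2]$ and $\alpha_t\in[1,3/2]$. Suppose that the run on $U$ satisfies $M_t\le L\|e_t\|$ for all $t$, where $L<1$ and $\varrho(1+4\kappa L)\le\sqrt{1-L^2}$. Then*

$$\|b_t-\beta_*\|^2\ge\frac{(1-L^2)^t}{4\kappa^2}\|\beta_*\|^2 .$$

*Proof.* Here $e_t=x_*-x_t$. We have $\|x_{t+1}-x_t\|\le2L\|e_t\|$ and $\|e_{t+1}\|\ge\sqrt{1-L^2}\,\|e_t\|$. Let $d_t=V^\dagger x_t-b_t$. Theorem 2.1, applied to $Vb=x_{t+1}$, gives

$$\|d_{t+1}\|\le\varrho\big(\|d_t\|+2L\|V^\dagger\|\,\|e_t\|\big).$$

Since $d_0=0$, induction yields $\|d_t\|\le\|e_t\|/(2\|V\|)$. Hence

$$\|\beta_*-b_t\|\ge\|V^\dagger e_t\|-\|d_t\|\ge\frac{\|e_t\|}{2\|V\|}.$$

The claim follows from $\|\beta_*\|\le\|V^\dagger\|\,\|e_0\|$. □

Fix $V$ and take $\varepsilon$ small. For a suitable $y$, the hypothesis then holds for all runs, with $L^2=O(\mu(U))$, in two cases. The first factor may be a tall matrix from Corollary 3.5, with $\theta=1$. It may also be the matrix of Theorem 3.6(a), with any $\theta\in(0,1]$. Stacking two copies of the latter makes it tall and changes neither $\mu$ nor the criterion (2.1).

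## 4. Examples

**Example 4.1** (Cyclic relaxation is quadratically faster). In the order $0,2,1,3$, the Gram matrix of $A_\varepsilon$ is consistently ordered, with Jacobi spectral radius $1-2\varepsilon^2$. By Young's theorem [16], cyclic relaxation with

$$\omega=\frac2{1+2\varepsilon\sqrt{1-\varepsilon^2}}$$

has asymptotic factor $\omega-1=1-4\varepsilon+O(\varepsilon^2)$ per sweep. It needs $O(\varepsilon^{-1})$ steps per digit asymptotically. The runs in Theorem 3.6 need $\Omega(\varepsilon^{-2})$.

**Example 4.2** (A sparse family with a uniform gap). Subdivide every edge of a connected cubic graph. Let the new graph have $m$ vertices and adjacency matrix $W$, and consider the symmetrized PageRank matrix

$$G=I-(1-\varepsilon)W/\sqrt6,\qquad0<\varepsilon\le0.05 .$$

Then $\Gamma\le2.23$ and $\nu\ge\min_{|j|\le3}|1-(1-\varepsilon)j/\sqrt6|\ge0.16$, so $K=O(m)$. The vector of square roots of the degrees is an eigenvector with eigenvalue $\varepsilon$, and it gives $\gamma^2\le1.25\varepsilon/m$.

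By Theorem 3.1, Southwell's method with any parameters in $[0,2]$ needs $\Omega(\varepsilon^{-1})$ steps to halve the squared error in the worst case. The constant is absolute. The graph is bipartite, so cyclic SOR needs $O(m\varepsilon^{-1/2})$ steps per digit asymptotically. This is of smaller order when $\varepsilon\ll m^{-2}$.

**Example 4.3** (The dependence on $\nu$ cannot be removed). Take two rows with $G_{12}=-2\varrho/(1+\varrho^2)$, where $0<\varrho<1$. Then $\nu=\Theta((1-\varrho)^2)$ and $\gamma^2=\nu/2$. For $e=x^{(1)}a_1+x^{(2)}a_2$, the rule $\theta=1$ selects the coefficient of larger modulus.

Start from $e_0=a_1+a_2$, which attains $\gamma$, and use $\omega=1+\varrho^2$. The run alternates between the two rows, and the successive coefficients are $(1+t(1-\varrho)/\varrho)\varrho^t$. The squared error is halved in $O(\nu^{-1/2})$ steps instead of $\Theta(\nu^{-1})$.

**Example 4.4** (Theorem 3.6(b) needs $\theta=1$). Let $n=4$ and $\theta<1$, and allow real parameters. We describe a strategy that uses knowledge of the solution and reaches it exactly from $e_0$ in $O_\theta(\log\varepsilon^{-1})$ expected steps.

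Write $e=\sum_{j=0}^3x_ja_j$. A step on an admissible row $j$ can give $x_j$ any value. Such a row is drawn with probability at least $\theta/4$, and we can wait for it with $\omega_t=0$. Suppose that some residual is at most half the largest one, $M$. The right side of (2.1) is then at most $(1-\frac3{16}(1-\theta))M^2$. So the maximal rows remain admissible under perturbations of $e$ of norm at most $c_\theta M$, for some $c_\theta>0$.

First move along $a_0$ until $\rho_{-1}=\rho_0=\rho_1<0$. At that point $\rho_2=0$ and $M=\Theta(\varepsilon)$. Along the ray in direction $-(a_0+a_1)$, rows $0$ and $1$ are maximal and $|\rho_2|\le M/2$. Follow this ray by alternate steps of size $c_\theta M$. After $O_\theta(\log\varepsilon^{-1})$ steps we have $M\ge C_\theta/\varepsilon$, with $C_\theta$ as large as we wish. The coefficients $x_2,x_3=O(\varepsilon^{-1})$ are now perturbations within the margin above. Finish as follows.

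1. Set $x_0=-(1-g)x_1/g$. Up to the perturbation, rows $1$ and $2$ are maximal and the other residuals are less than half as large. Set $x_2=0$.
2. Set $x_1=-(1-g)x_0/g$. The same is now true of rows $0$ and $3$. Set $x_3=0$.
3. Set $x_0=0$. The error is parallel to $a_1$, so row $1$ is maximal. Set $x_1=0$.

## 5. Conclusion

No rule for choosing parameters in $[0,2]$ can improve the worst-case order $\|X\|_F^2/\sigma_{\min}^2(X)$ of GRK or GRGS. For the maximal-distance rule, arbitrary real parameters cannot improve it either. For that rule and parameters in $[0,2]$, the obstruction is also generic: at a fixed dimension, an unbounded gain requires the Gram matrix to approach a resonance. Gains by a constant factor, such as those observed in [9], are compatible with these results.

The generic bounds are proved only for $\theta=1$. Their constant grows with $m$, and $\nu$ can be exponentially small for dense matrices. They say nothing about resonant matrices such as the five-point Laplacian. It remains open whether the factor $m+1$ in $K$ can be removed, and what can be achieved on general matrices with both $\theta<1$ and parameters outside $[0,2]$.

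## References

[1] J. M. Altschuler and P. A. Parrilo, *Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule*, J. ACM **72** (2025).

[2] Z.-Z. Bai and W.-T. Wu, *On greedy randomized Kaczmarz method for solving large sparse linear systems*, SIAM J. Sci. Comput. **40** (2018), A592–A606.

[3] Z.-Z. Bai and W.-T. Wu, *On relaxed greedy randomized Kaczmarz methods for solving large sparse linear systems*, Appl. Math. Lett. **83** (2018), 21–26.

[4] Z.-Z. Bai and W.-T. Wu, *On greedy randomized coordinate descent methods for solving large linear least-squares problems*, Numer. Linear Algebra Appl. **26** (2019), e2237.

[5] A. Frommer and D. B. Szyld, *On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations*, arXiv:2209.03757.

[6] M. Griebel and P. Oswald, *Greedy and randomized versions of the multiplicative Schwarz method*, Linear Algebra Appl. **437** (2012), 1596–1610.

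[7] M. Grinfeld, S. Volkov and A. R. Wade, *Convergence in a multidimensional randomized Keynesian beauty contest*, Adv. in Appl. Probab. **47** (2015), 57–82.

[8] Y. T. Lee and A. Sidford, *Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems*, arXiv:1305.1922.

[9] S.-M. Liu and Y. Liu, *On relaxed greedy randomized iterative methods for the solution of factorized linear systems*, Taiwanese J. Math. **26** (2022), 953–979.

[10] A. Ma, D. Needell and A. Ramdas, *Iterative methods for solving factorized linear systems*, SIAM J. Matrix Anal. Appl. **39** (2018), 104–122.

[11] J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke and A. Virani, *Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph*, arXiv:1612.07838.

[12] L. Peng and W. Yin, *Block acceleration without momentum: On optimal stepsizes of block gradient descent for least-squares*, arXiv:2405.16020.

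[13] R. V. Southwell, *Relaxation Methods in Theoretical Physics*, Clarendon Press, Oxford, 1946.

[14] S. U. Stich, A. Raj and M. Jaggi, *Approximate steepest coordinate descent*, arXiv:1706.08427.

[15] Y. Su, D. Han, Y. Zeng and J. Xie, *On the convergence analysis of the greedy randomized Kaczmarz method*, arXiv:2307.01988.

[16] D. Young, *Iterative methods for solving partial difference equations of elliptic type*, Trans. Amer. Math. Soc. **76** (1954), 92–111.
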